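\documentclass[a4paper,preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[title]{appendix}
\biboptions{square}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\bo}[1]{\mathbf{#1}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\nr}[1]{\left\| #1 \right\|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{assump}{Assumption}

\makeatletter
\def\ps@pprintTitle{\let\@oddhead\@empty\let\@evenhead\@empty
\def\@oddfoot{\hfil\thepage\hfil}\let\@evenfoot\@oddfoot}
\makeatother

\begin{document}
\begin{frontmatter}
\title{Mean squared errors of $\ell_p$-spherical gradient estimators:
an elementary proof and a correction}
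\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note revisits Lamboni's theorem on the mean squared error (MSE) of
two-point gradient estimators built from $N$ samples of an $\ell_p$-spherical
distribution on $\R^d$. A short, self-contained argument bounds the MSE by
$M_2^2h^2+144M_1^2\|G^{-1}\|_s^2\,d/N$ for all $d,p\geq1$, where $M_1,M_2$ are
smoothness constants, $h$ is the bandwidth and $G$ is the metric of the inputs.
One integration by parts and the reflections of the coordinates replace
concentration of measure and Gamma-function asymptotics. The original theorem
cannot be proved in full, because its rate $d^{2/p}/N$ is false for $p>2$: with
independent inputs, a linear function has MSE at least $4M_1^2d/(5N)$ for every
$p$. All its other assertions follow from the bound above, once a necessary
factor $\|G^{-1}\|_s^2$ is restored in the regime $d\ll p$. The rate
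$d^{2/p}/N$ is shown to be valid when the error is measured in the
$\ell_p$-norm.
\end{abstract}

\begin{keyword}
Dependent variables \sep Gradient estimation \sep $\ell_p$-spherical
distributions \sep Poincar\'e inequality\\
\textbf{AMS}: 60E15, 65C05, 90C56
\end{keyword}
\end{frontmatter}

\section{Introduction}

When the inputs of a function $f:\R^d\to\R$ are dependent, their joint law
defines a metric $G$, and the associated gradient is
$grad(f)=G^{-1}\nabla f$ (\cite{lamboni23}). Independent inputs give
$G=\mathcal I$. If only values of $f$ are available, such gradients can be
estimated by averaging finite differences along $N$ random directions
(\cite{berahas22,lamboni24}).

For a Lipschitz function, a pointwise bound on the finite differences gives a
variance of order $d^2/N$. The difficulty is to gain a factor $d$ without
restricting the bandwidth. Shamir \cite{shamir17} did so for directions on the
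Euclidean sphere, using concentration of measure. Akhavan, Chzhen, Pontil and
Tsybakov \cite{akhavan22,akhavan24} used Poincar\'e-type inequalities instead,
for estimators based on the $\ell_1$- and $\ell_2$-spheres.

Lamboni \cite[Theorem 1]{lamboni25} considers every $p\geq1$. That theorem
states a variance of order $\min(d,d^{2/p})/N$ when $p\ll d$, and a
dimension-free variance when $d\ll p$. Its proof imports a concentration
inequality on the $\ell_p$-sphere, converts it into fourth-moment bounds, and
approximates ratios of Gamma functions separately in the two regimes.

In this note, the rate $d/N$ is obtained for all $d$ and $p$ at once, with a
numerical constant. The proof rests on a Poincar\'e inequality for \emph{odd}
functions, which is read off the density of the perturbation and applied once.
It needs no analysis on the sphere, no fourth moments and no approximations.
The note falls short of the printed theorem only where that theorem is false,
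as Table~\ref{tab:sum} records.

\begin{table}[htbp]
\centering\small
\begin{tabular}{lll}
\hline\hline
Rate stated in \cite{lamboni25} & Range & Outcome in this note\\
\hline
$d\,N^{-1}$ & $1\leq p\ll d$ & proved for all $d$ and $p$\\
$d^{2/p}N^{-1}$ & $1\leq p\leq2$ & proved for all $d$\\
$d^{2/p}N^{-1}$ & $2<p\ll d$ & false; proved for the $\ell_p$-error\\
$d^{2-2/p}(d+2)^{-2}N^{-1}$ & $d\ll p$, $G=\mathcal I$ &
 proved, with a constant linear in $p$\\
$d^{2-2/p}(d+2)^{-2}N^{-1}$ & $d\ll p$, any $G$ &
 proved with a factor $\|G^{-1}\|_s^2$; false without it\\
\hline\hline
\end{tabular}
\caption{The assertions of \cite[Theorem 1]{lamboni25} and their status
(Corollaries \ref{coro:rec}--\ref{coro:alt}).}
\label{tab:sum}
\end{table}

The ingredients have known sources. The idea of bounding the variance of a
gradient estimator by a Poincar\'e inequality is taken from
\cite{akhavan22,akhavan24}. Reducing such an inequality to functions that are
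odd in one coordinate follows Klartag \cite{klartag09}, Barthe and
Cordero-Erausquin \cite{barthe13}, and Barthe and Klartag \cite{barthe19}; the
form used here is the Efron--Stein inequality \cite{efron81} for random signs.
The one-dimensional step is a classical weighted Hardy inequality
(\cite{muckenhoupt72}), and the comparison of a central section with a second
moment is as in \cite{hensley80}. The lower bound adapts a standard computation
for linear functions; see Ma and Huang \cite[Theorem 2.2]{ma25}, whose result
is already incompatible with the rate $d^{2/p}/N$ for $p>2$. Deeper
inequalities, valid for all functions, are known on $\ell_p$-balls
(\cite{sodin08,latala08}), and they are not used here. The simplification comes
from the observation that the density of the perturbation satisfies the
pointwise inequality (\ref{eq:shift}), which makes the elementary tools
sufficient.

Section~\ref{sec:prel} defines the estimator and recalls the stated bounds.
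Section~\ref{sec:conv} bounds the bias and the MSE. Section~\ref{sec:sharp}
gives the counterexample and two substitutes for the false rate, and
Section~\ref{sec:con} concludes. The complete proof of the main bound is in
Appendices~\ref{app:bias}--\ref{app:mse}.

\section{Two-point estimators of dependent gradients}\label{sec:prel}

This section fixes the setting, which is that of \cite[Theorem 1]{lamboni25}.

\subsection{Notation}

Let $d\geq1$ be an integer and $1\leq p<\infty$. The open unit $\ell_p$-ball of
$\R^d$ is $\mathcal B_p$, and $\bo 1:=(1,\ldots,1)^T$. For a matrix $A$, the
spectral and Frobenius norms are $\|A\|_s$ and $\|A\|_F$, and $|A|$ is the
matrix with entries $|A_{jk}|$. A point $\bo x\in\R^d$ is fixed, and
$$
A:=G^{-1}(\bo x),\qquad grad(f)(\bo x):=A\nabla f(\bo x).
$$
The construction of $G$ plays no role: $A$ may be any nonzero $d\times d$
matrix.

\begin{assump}[A1]
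The function $f$ is differentiable, and there are $M_1,M_2>0$ such that, for
all $\bo y,\bo z\in\R^d$,
$$
|f(\bo z)-f(\bo y)|\leq M_1\|\bo z-\bo y\|_2,\qquad
|f(\bo z)-f(\bo y)-\nabla f(\bo y)^T(\bo z-\bo y)|\leq M_2\|\bo z-\bo y\|_2^2 .
$$
\end{assump}

\subsection{Spherical perturbations and the estimator}

Let $\tilde{\bo U}$ be uniform on $\mathcal B_p$. Then
$\bo U:=\tilde{\bo U}/\|\tilde{\bo U}\|_p$ has the generalized uniform
distribution, or cone measure, on the unit $\ell_p$-sphere (\cite{song97}).
Given $\sigma>0$, the perturbation is
$$
\bo V:=R\,\bo U,\qquad R\sim\mathcal U(0,\xi)\ \text{independent of }\bo U,
\qquad \xi^2\,\esp[U_1^2]=3\sigma^2 .
$$
Its law is invariant under permutations and sign changes of the coordinates, so
that $\esp[\bo V\bo V^T]=\sigma^2\mathcal I$. Integration in polar coordinates,
$\int\psi=d\,\mathrm{vol}(\mathcal B_p)\int_0^\infty
r^{d-1}\esp[\psi(r\bo U)]\,dr$, shows that $\bo V$ has the density
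\begin{equation}\label{eq:dens}
\rho(\bo v)=c\,\|\bo v\|_p^{1-d}\quad\text{if }\|\bo v\|_p<\xi,
\qquad \rho(\bo v)=0\quad\text{otherwise},
\end{equation}
where $c$ is a normalizing constant. For $h>0$ and independent copies
$\bo V_1,\ldots,\bo V_N$ of $\bo V$, the estimator is
$$
\widehat{grad(f)}(\bo x):=\frac1N\sum_{i=1}^N Q(\bo V_i),\qquad
Q(\bo v):=\frac{g(\bo v)}{\sigma^2}A\bo v,\qquad
g(\bo v):=\frac{f(\bo x+h\bo v)-f(\bo x-h\bo v)}{2h}.
$$
This is the case $L=2$, $\beta_1=-\beta_2=1$, $C_1=-C_2=1/2$ of
\cite{lamboni25}. Its bias and its MSE are
$$
\bo b:=\esp[Q(\bo V)]-grad(f)(\bo x),\qquad
\MSE:=\esp\Big[\big\|\widehat{grad(f)}(\bo x)-grad(f)(\bo x)\big\|_2^2\Big].
$$
The scale prescribed in \cite{lamboni25} is $\sigma=\sigma_*$, where
\begin{equation}\label{eq:sig}
\sigma_*:=\Big(K_{2,d,p}\,\big\||A|\bo 1\big\|_2\Big)^{-1},\qquad
K_{2,d,p}:=\sigma^{-3}\,\esp\big[|V_1|\,\|\bo V\|_2^2\big].
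\end{equation}
The number $K_{2,d,p}$ does not depend on $\sigma$. It is written with Gamma
functions in \cite{lamboni25}; Remark~\ref{rem:gamma} checks that the two
expressions agree.

\subsection{The bounds under study}

Under (A1) and with $\sigma=\sigma_*$, Theorem 1 of \cite{lamboni25} asserts
that
\begin{align}
\MSE&\leq M_2^2h^2+N^{-1}\min\big(K_{3,p}\,d,\ K_{4,p}\,d^{2/p}\big)
&&\text{if }p\ll d,\label{eq:cl1}\\
\MSE&\leq M_2^2h^2+N^{-1}K_{5,p}\,\frac{d^{2-2/p}}{(d+2)^2}
&&\text{if }d\ll p.\label{eq:cl2}
\end{align}
Here $K_{3,p}$ and $K_{4,p}$ are multiples of $M_1^2\|A\|_s^2$, and $K_{5,p}$
is a multiple of $M_1^2$. The three multipliers depend only on $p$. They
involve unspecified concentration constants, so the content of the theorem is
that such multipliers exist. A fourth-moment assumption is also made in
\cite{lamboni25}; it holds automatically, since $\bo V$ is bounded.

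\section{Convergence analysis}\label{sec:conv}

The bias is treated first, and then the variance.

\subsection{Upper bound of the bias}

The following estimate and its Taylor argument come from
\cite{lamboni24,lamboni25}. The proof is included for completeness.

\begin{lemma}\label{lem:bias}
If (A1) holds and $\sigma\leq\sigma_*$, then $\|\bo b\|_2\leq M_2h$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:bias}.
\end{proof}

\subsection{Upper bound of the mean squared error}

The function $g$ is odd, and so is $\bo v\mapsto\|\bo v\|_2\,g(\bo v)$. An
inequality for odd functions is therefore enough to control the variance.

\begin{lemma}\label{lem:poin}
Let $F:\R^d\to\R$ be locally Lipschitz, with $F(-\bo v)=-F(\bo v)$. Then
$$
\esp\big[F(\bo V)^2\big]\leq36\,\sigma^2\,\esp\big[\|\nabla F(\bo V)\|_2^2\big].
$$
\end{lemma}
\begin{proof}
See Appendix~\ref{app:poin}.
\end{proof}

\begin{theorem}\label{theo:mse}
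Assume (A1) and $0<\sigma\leq\sigma_*$. For all $d,N\geq1$, $p\in[1,\infty)$
and $h>0$,
$$
\MSE\leq M_2^2h^2+144\,M_1^2\,\|A\|_s^2\,\frac dN .
$$
\end{theorem}
\begin{proof}
See Appendix~\ref{app:mse}.
\end{proof}

The valid parts of (\ref{eq:cl1}) and (\ref{eq:cl2}) follow immediately.

\begin{corollary}\label{coro:rec}
Keep the assumptions of Theorem~\ref{theo:mse}, and put
$K:=144M_1^2\|A\|_s^2$.

(i) The bound with $K_{3,p}\,d$ in (\ref{eq:cl1}) holds for all $d$ and $p$,
with $K_{3,p}=K$.

(ii) If $1\leq p\leq2$, then (\ref{eq:cl1}) holds for all $d$, with
$K_{3,p}=K_{4,p}=K$.

(iii) If $d\leq p$, then (\ref{eq:cl2}) holds with $K_{5,p}=36\,pK$.
\end{corollary}
\begin{proof}
Point (i) is Theorem~\ref{theo:mse}, and (ii) follows from $d\leq d^{2/p}$. In
(iii), $d^{1/p}\leq d^{1/d}\leq2$ and $d/(d+2)\geq1/3$, whence
$d\leq p\leq36\,p\,d^{2-2/p}/(d+2)^2$.
\end{proof}

\section{Sharpness issues}\label{sec:sharp}

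This section explains why the rest of (\ref{eq:cl1})--(\ref{eq:cl2}) cannot be
recovered, and what holds instead. It is not needed for
Theorem~\ref{theo:mse}.

\subsection{Linear test functions}

The functions $f_k(\bo y):=M_1y_k$, $k=1,\ldots,d$, satisfy (A1) with any
$M_2>0$.

\begin{prop}\label{prop:low}
For all $d$, $p$ and $A$, there is an index $k$ such that $f=f_k$ gives
$$
\MSE\geq\frac45\,\frac{M_1^2\,\|A\|_F^2}{N}
\qquad\text{for all }N\geq1\text{ and }h,\sigma>0 .
$$
\end{prop}
\begin{proof}
See Appendix~\ref{app:low}.
\end{proof}

\begin{corollary}\label{coro:false}
(i) For every $p>2$ and every value of $K_{4,p}$, the bound (\ref{eq:cl1})
fails with $G=\mathcal I$ for all sufficiently large $d$.

(ii) The bound (\ref{eq:cl2}) requires $K_{5,p}\geq\frac45M_1^2\|A\|_F^2$. Thus
$K_{5,p}$ cannot be independent of $G$. Even for $G=\mathcal I$, it cannot stay
bounded as $d$ and $p$ grow.
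\end{corollary}
\begin{proof}
Apply Proposition~\ref{prop:low} and let $h\to0$. Since
$\|\mathcal I\|_F^2=d$, the bound (\ref{eq:cl1}) forces
$K_{4,p}\geq\frac45M_1^2d^{1-2/p}$, which gives (i). Point (ii) follows from
$d^{2-2/p}\leq(d+2)^2$.
\end{proof}

Arbitrarily large matrices $A$ do occur: standardized Gaussian inputs with
correlation matrix $\mathcal R$ have $G=\mathcal R^2$
(\cite{lamboni23,lamboni25}), and $\mathcal R$ may be nearly singular. Also,
Proposition~\ref{prop:low} is uniform in $p$. For independent inputs, no choice
of $p$ as a function of $d$, such as $p\approx\log d$, makes the Euclidean MSE
dimension-free.

\begin{rem}\textbf{Origin of the rate $d^{2/p}$.}
The first inequality of \cite[Lemma 3]{lamboni25} bounds the moments of
$\|\bo U\|_2$ independently of $d$. This is incorrect for $p>2$, since
(\ref{eq:xi}) below gives
$\esp[\|\bo U\|_2^2]=3d\sigma^2/\xi^2\geq\frac13e^{-2/p}d^{1-2/p}$.
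\end{rem}

\subsection{Two valid improvements of the factor $d$}

The factor $d$ can be lowered when the metric has few large inverse
eigenvalues, or when the error is measured in a weaker norm. Write
$\|A\|_{p\to p}$ for the operator norm on $\ell_p$.

\begin{corollary}\label{coro:alt}
Keep the assumptions of Theorem~\ref{theo:mse}.

(i) For all $p\geq1$, one has
$\MSE\leq M_2^2h^2+1764\,M_1^2\|A\|_F^2/N$.

(ii) For all $p\geq2$,
$$
\esp\Big[\big\|\widehat{grad(f)}(\bo x)-grad(f)(\bo x)\big\|_p^2\Big]
\leq M_2^2h^2+1296\,(p-1)\,M_1^2\,\|A\|_{p\to p}^2\,\frac{(ed)^{2/p}}{N}.
$$
\end{corollary}
\begin{proof}
See Appendix~\ref{app:alt}.
\end{proof}

\section{Conclusion}\label{sec:con}

An elementary inequality for odd functions gives the rate $d/N$ for
$\ell_p$-spherical two-point estimators, with one constant for all $d$ and $p$.
The numerical constants have not been optimized. By Proposition~\ref{prop:low}
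and Corollary~\ref{coro:alt}, the best possible variance term is of order
$M_1^2\|G^{-1}(\bo x)\|_F^2/N$ for every metric. The choice of $p$ therefore
changes that term by at most a universal factor. For $p>2$, the rate
$d^{2/p}/N$ holds for the $\ell_p$-error and fails for the Euclidean one.

\begin{appendices}

\section{Proof of Lemma \ref{lem:bias}}\label{app:bias}

By (A1), the remainder $r(\bo v):=g(\bo v)-\nabla f(\bo x)^T\bo v$ satisfies
$|r(\bo v)|\leq M_2h\|\bo v\|_2^2$. As $\esp[\bo V\bo V^T]=\sigma^2\mathcal I$,
we have $\bo b=A\bo z$ with $\bo z:=\sigma^{-2}\esp[r(\bo V)\bo V]$. By
(\ref{eq:sig}) and permutation invariance,
$|z_j|\leq M_2h\sigma K_{2,d,p}$ for each $j$. Hence
$$
\|\bo b\|_2\leq M_2h\,\sigma K_{2,d,p}\,\big\||A|\bo 1\big\|_2
=M_2h\,\sigma/\sigma_*\leq M_2h .
$$

\section{Proof of Lemma \ref{lem:poin}}\label{app:poin}

\emph{Step 1: tails of the density along a coordinate.}
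Fix $j$ and all coordinates but the $j$th, and put $a:=\sum_{i\neq j}|v_i|^p$.
If $d\geq2$, discard the null set where $a=0$. Let $\varphi(t)$ be the value of
$\rho$ at $v_j=t$. It is even, bounded and compactly supported. Define
$$
\kappa(w):=\big(1-w^p/\xi^p\big)^{(d-1)/p}\quad(0<w<\xi),\qquad
\kappa(w):=0\quad(w\geq\xi),\qquad m:=\int_0^\infty\kappa .
$$
We claim that
\begin{equation}\label{eq:shift}
\varphi(t+w)\leq\kappa(w)\,\varphi(t)\qquad\text{for all }t,w>0 .
\end{equation}
The left side vanishes unless $s:=a+(t+w)^p<\xi^p$. In that case
$t^p+w^p\leq(t+w)^p$ gives
$$
\frac{a+t^p}{s}\leq1-\frac{w^p}{s}\leq1-\frac{w^p}{\xi^p}.
$$
Raising this to the power $(d-1)/p$ gives (\ref{eq:shift}), by
(\ref{eq:dens}).

The section of $\xi\mathcal B_p$ at height $w$ has volume proportional to
$\kappa(w)$. So $\xi|\tilde U_1|$ has the density $\kappa/m\leq1/m$, and
$\mathbb P(\xi|\tilde U_1|>t)\geq1-t/m$. Since $|\tilde U_1|\leq|U_1|$,
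$$
\frac{m^2}3=\int_0^m2t\Big(1-\frac tm\Big)dt
\leq\xi^2\,\esp[\tilde U_1^2]\leq\xi^2\,\esp[U_1^2]=3\sigma^2 .
$$
Thus $m\leq3\sigma$, and integrating (\ref{eq:shift}) in $w$ yields
$\int_t^\infty\varphi\leq3\sigma\varphi(t)$ for all $t>0$.

\medskip
\emph{Step 2: functions that are odd in one coordinate.}
Let $u:\R\to\R$ be odd and locally Lipschitz. As $u(0)=0$, integration by
parts, Step 1 and the Cauchy--Schwarz inequality give
$$
\int_0^\infty u^2\varphi
=\int_0^\infty2u(t)u'(t)\Big(\int_t^\infty\varphi\Big)dt
\leq6\sigma\Big(\int_0^\infty u^2\varphi\Big)^{1/2}
\Big(\int_0^\infty(u')^2\varphi\Big)^{1/2}.
$$
By symmetry, $\int_\R u^2\varphi\leq36\sigma^2\int_\R(u')^2\varphi$. Write
$\|H\|_\rho^2:=\esp[H(\bo V)^2]$. Integrating over the other coordinates, every
locally Lipschitz $H$ that is odd in $v_j$ satisfies
\begin{equation}\label{eq:hardy}
\|H\|_\rho^2\leq36\sigma^2\,\|\partial_jH\|_\rho^2 .
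\end{equation}

\medskip
\emph{Step 3: odd functions.}
Let $P_jH$ and $D_jH=H-P_jH$ be the even and odd parts of $H$ in the variable
$v_j$. Because $\rho$ is even in each variable, these operators are commuting
orthogonal projections of $L^2(\rho)$. Put $F_0:=F$ and $F_j:=P_jF_{j-1}$. Then
$$
\|F_{j-1}\|_\rho^2-\|F_j\|_\rho^2=\|D_jF_{j-1}\|_\rho^2
=\|P_{j-1}\cdots P_1D_jF\|_\rho^2\leq\|D_jF\|_\rho^2 .
$$
The function $F_d$ is the average of $F$ over all sign changes, so it vanishes
because $F$ is odd. Sum over $j$, apply (\ref{eq:hardy}) to $D_jF$, and use
$\partial_jD_jF=P_j\partial_jF$:
$$
\|F\|_\rho^2\leq\sum_{j=1}^d\|D_jF\|_\rho^2
\leq36\sigma^2\sum_{j=1}^d\|P_j\partial_jF\|_\rho^2
\leq36\sigma^2\sum_{j=1}^d\|\partial_jF\|_\rho^2 .
$$

\section{Proof of Theorem \ref{theo:mse}}\label{app:mse}

The function $g$ is odd and $M_1$-Lipschitz. Hence
$F(\bo v):=\|\bo v\|_2\,g(\bo v)$ is odd and locally Lipschitz, with
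$\|\nabla F(\bo v)\|_2\leq|g(\bo v)|+M_1\|\bo v\|_2\leq2M_1\|\bo v\|_2$.
Lemma~\ref{lem:poin} and $\esp[\|\bo V\|_2^2]=d\sigma^2$ give
$$
\esp\big[\|Q(\bo V)\|_2^2\big]
\leq\frac{\|A\|_s^2}{\sigma^4}\,\esp\big[F(\bo V)^2\big]
\leq\frac{\|A\|_s^2}{\sigma^4}\cdot36\sigma^2\cdot4M_1^2d\sigma^2
=144\,M_1^2\|A\|_s^2\,d .
$$
By independence of the samples,
\begin{equation}\label{eq:bv}
\MSE=\|\bo b\|_2^2
+\frac1N\Big(\esp\big[\|Q(\bo V)\|_2^2\big]-\big\|\esp[Q(\bo V)]\big\|_2^2\Big),
\end{equation}
and Lemma~\ref{lem:bias} completes the proof.

\begin{rem}\label{rem:gamma}\textbf{Agreement of the two expressions of
$K_{2,d,p}$.}
This computation only matches notation with \cite{lamboni25}. The vector
$(|U_1|^p,\ldots,|U_d|^p)$ has the Dirichlet law with all parameters $1/p$
(\cite{song97}). With $\gamma_n:=\Gamma(n/p)$, it follows that
$$
\esp[U_1^2]=\frac{\gamma_3\gamma_d}{\gamma_1\gamma_{d+2}},\qquad
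\esp\big[|U_1|\,\|\bo U\|_2^2\big]
=\frac{\gamma_d\,[\gamma_4\gamma_1+(d-1)\gamma_3\gamma_2]}
{\gamma_1^2\,\gamma_{d+3}} .
$$
Since $\esp[R^3]=\xi^3/4$, the definition (\ref{eq:sig}) becomes
$$
K_{2,d,p}=\frac{3\sqrt3}4\,
\frac{[\gamma_4\gamma_1+(d-1)\gamma_3\gamma_2]\,\gamma_{d+2}^{3/2}}
{\gamma_d^{1/2}\,\gamma_1^{1/2}\,\gamma_{d+3}\,\gamma_3^{3/2}},
$$
which is the constant of \cite{lamboni25}.
\end{rem}

\section{Proof of Proposition \ref{prop:low}}\label{app:low}

For $f=f_k$, we have $Q(\bo V)=M_1\sigma^{-2}V_kA\bo V$. Its law does not
depend on $h$ or $\sigma$. Its mean is $M_1$ times the $k$th column of $A$, so
$\bo b=\bo 0$. Let $\MSE_k$ be the corresponding error; by (\ref{eq:bv}),
$N\,\MSE_k$ does not depend on $N$. The symmetries of $\bo V$ give
$\esp[\|\bo V\|_2^2\,\bo V\bo V^T]=d^{-1}\esp[\|\bo V\|_2^4]\,\mathcal I$.
Summing (\ref{eq:bv}) over $k$,
$$
\frac N{M_1^2}\sum_{k=1}^d\MSE_k
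=\frac{\esp\big[\|\bo V\|_2^2\,\|A\bo V\|_2^2\big]}{\sigma^4}-\|A\|_F^2
=\Big(\frac{\esp[\|\bo V\|_2^4]}{d\sigma^4}-1\Big)\|A\|_F^2 .
$$
From $\esp[R^4]=\frac95(\esp[R^2])^2$ and Jensen's inequality for
$\|\bo U\|_2^2$, we get $\esp[\|\bo V\|_2^4]\geq\frac95d^2\sigma^4$. The right
side is thus at least $(\frac95d-1)\|A\|_F^2\geq\frac45d\|A\|_F^2$. The largest
of the $d$ errors satisfies the claim.

\section{Proof of Corollary \ref{coro:alt}}\label{app:alt}

Lemma~\ref{lem:poin} applied to $g$ gives
$\esp[g(\bo V)^2]\leq36\sigma^2M_1^2$.

For (i), take $F(\bo v):=\|A\bo v\|_2\,g(\bo v)$, which is odd and locally
Lipschitz. Almost everywhere,
$\|\nabla F(\bo v)\|_2\leq\|A\|_s|g(\bo v)|+M_1\|A\bo v\|_2$. By Minkowski's
inequality,
$$
\big(\esp[\|\nabla F(\bo V)\|_2^2]\big)^{1/2}
\leq\sigma M_1\big(6\|A\|_s+\|A\|_F\big)\leq7\sigma M_1\|A\|_F .
$$
Lemma~\ref{lem:poin} yields
$\esp[\|Q(\bo V)\|_2^2]=\sigma^{-4}\esp[F(\bo V)^2]\leq1764M_1^2\|A\|_F^2$.
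Now use (\ref{eq:bv}) and Lemma~\ref{lem:bias}.

For (ii), the function $\kappa$ of Appendix~\ref{app:poin} is at least
$e^{-1/p}$ on $(0,\xi d^{-1/p})$. This is clear for $d=1$, and it follows from
$(1-1/d)^{d-1}\geq e^{-1}$ otherwise. Since $m\leq3\sigma$,
\begin{equation}\label{eq:xi}
\xi\leq3\sigma\,(ed)^{1/p}.
\end{equation}
As $\|\bo V\|_p\leq\xi$, we obtain
$\esp[\|Q(\bo V)\|_p^2]\leq324\,M_1^2\|A\|_{p\to p}^2(ed)^{2/p}$. Centering
$Q(\bo V)$ multiplies this bound by at most $4$.

We use the following inequality (\cite[Lemma 2.1]{dumbgen10}). For $p\geq2$ and
$\bo y,\bo z\in\R^d$,
$$
\|\bo y+\bo z\|_p^2\leq\|\bo y\|_p^2+J(\bo y)^T\bo z+(p-1)\|\bo z\|_p^2,
$$
where $J(\bo y):=2\|\bo y\|_p^{2-p}(|y_j|^{p-2}y_j)_{j\leq d}$ and
$J(\bo 0):=\bo 0$. Start from $\bo b$ and add the independent centered vectors
$N^{-1}(Q(\bo V_i)-\esp[Q(\bo V)])$ one at a time. Each linear term has mean
zero, so
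$$
\esp\Big[\big\|\widehat{grad(f)}(\bo x)-grad(f)(\bo x)\big\|_p^2\Big]
\leq\|\bo b\|_p^2
+\frac{p-1}N\,\esp\Big[\big\|Q(\bo V)-\esp[Q(\bo V)]\big\|_p^2\Big].
$$
Finally, $\|\bo b\|_p\leq\|\bo b\|_2\leq M_2h$.

\end{appendices}

\begin{thebibliography}{99}

\bibitem{lamboni23} M. Lamboni, Derivative formulas and gradient of functions
with non-independent variables, Axioms 12 (2023) 845.

\bibitem{berahas22} A. S. Berahas, L. Cao, K. Choromanski, K. Scheinberg, A
theoretical and empirical comparison of gradient approximations in
derivative-free optimization, Found. Comput. Math. 22 (2022) 507--560.

\bibitem{lamboni24} M. Lamboni, Optimal and efficient approximations of
gradients of functions with nonindependent variables, Axioms 13 (2024) 426.

\bibitem{shamir17} O. Shamir, An optimal algorithm for bandit and zero-order
convex optimization with two-point feedback, J. Mach. Learn. Res. 18 (2017);
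arXiv:1507.08752.

\bibitem{akhavan22} A. Akhavan, E. Chzhen, M. Pontil, A. B. Tsybakov, A
gradient estimator via L1-randomization for online zero-order optimization with
two point feedback, NeurIPS 2022; arXiv:2205.13910.

\bibitem{akhavan24} A. Akhavan, E. Chzhen, M. Pontil, A. B. Tsybakov,
Gradient-free optimization of highly smooth functions: improved analysis and a
new algorithm, J. Mach. Learn. Res. 25 (2024); arXiv:2306.02159.

\bibitem{lamboni25} M. Lamboni, Dimension-free estimators of gradients of
functions with(out) non-independent variables, arXiv preprint, December 2025.
Statements and numbering refer to this version.

\bibitem{klartag09} B. Klartag, A Berry--Esseen type inequality for convex
bodies with an unconditional basis, Probab. Theory Related Fields 145 (2009)
1--33.

\bibitem{barthe13} F. Barthe, D. Cordero-Erausquin, Invariances in variance
estimates, Proc. Lond. Math. Soc. 106 (2013) 33--64; arXiv:1106.5985.

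\bibitem{barthe19} F. Barthe, B. Klartag, Spectral gaps, symmetries and
log-concave perturbations, arXiv:1907.01823 (2019).

\bibitem{efron81} B. Efron, C. Stein, The jackknife estimate of variance, Ann.
Statist. 9 (1981) 586--596.

\bibitem{muckenhoupt72} B. Muckenhoupt, Hardy's inequality with weights, Studia
Math. 44 (1972) 31--38.

\bibitem{hensley80} D. Hensley, Slicing convex bodies: bounds for slice area in
terms of the body's covariance, Proc. Amer. Math. Soc. 79 (1980) 619--625.

\bibitem{ma25} S. Ma, H. Huang, Revisiting zeroth-order optimization:
minimum-variance two-point estimators and directionally aligned perturbations,
arXiv:2510.19975 (2025).

\bibitem{sodin08} S. Sodin, An isoperimetric inequality on the $\ell_p$ balls,
Ann. Inst. Henri Poincar\'e Probab. Stat. 44 (2008) 362--373;
arXiv:math/0607398.

\bibitem{latala08} R. Lata{\l}a, J. O. Wojtaszczyk, On the infimum convolution
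inequality, Studia Math. 189 (2008) 147--187.

\bibitem{song97} D. Song, A. K. Gupta, $L_p$-norm uniform distribution, Proc.
Amer. Math. Soc. 125 (1997) 595--601.

\bibitem{dumbgen10} L. D\"umbgen, S. A. van de Geer, M. C. Veraar,
J. A. Wellner, Nemirovski's inequalities revisited, Amer. Math. Monthly 117
(2010) 138--160; numbering as in arXiv:0807.2245.

\end{thebibliography}
\end{document}
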